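# Bounded Distortion at Scale: Under LWE, No Efficient Mechanism Has Better Worst-Case Privacy Than Independent Noise

Claude

*Autonomous unpublished manuscript*

**Abstract:** The output of a secure computation leaks information about its inputs, and distorting it within a hard bound reduces this leakage. Ah-Fat and Huth showed that distortions tailored to the function can outperform independent additive noise, but their algorithms enumerate the input space. We determine what can be guaranteed in polynomial time. Consider all functions with $k$ integer outputs, and all priors, for which some mechanism of distortion $\Delta$ leaves $h$ bits of min-entropy in a targeted input. We characterise the largest min-entropy $\Psi(h)$ that one independent noise bounded by $B$ leaves for all of them. Assuming the hardness of Learning With Errors (LWE), we prove that for all fixed $k,\Delta,B,h$, no polynomial-time algorithm guarantees more. This holds even if the algorithm reads the function and all private inputs, and even for sparse linear functions of uniform inputs. For one output and $B=\Delta$, the loss $h-\Psi(h)$ is below one bit. In general $\sqrt{\Psi(h)}\ge\sqrt h-\frac{\pi\Delta}{B+1}\sqrt{k/(2\ln2)}$, which gives $\Psi(h)$ up to $o(h)$ as $h$ and $B/\Delta$ grow. For general polynomial-time functions and mechanisms that read only the output, the same barrier holds if and only if one-way functions exist.

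**Keywords:** Quantitative information flow, bounded distortion, min-entropy, Learning With Errors

## 1 Introduction

Secure Multi-party Computation hides everything about the parties' inputs except what follows from the output. This remainder can be large, so it is natural to publish a perturbed output instead. In a tally or an auction, the perturbation may have to respect a bound with certainty.

The simplest method adds bounded noise that is independent of the data [2]. Ah-Fat and Huth [1] showed that one can do better by letting the perturbation depend on the output. For their class of *sparse* functions with uniform inputs, they obtained an optimal mechanism, which merges nearby output values. Their algorithms list all possible inputs, and so take time exponential in the input length. They left open how to scale the approach, and suggested affine computations as a starting point.

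Computing leakage is known to be hard [7], but this does not settle the question. A mechanism need not know its own leakage. It only has to perturb one value, and inside a secure computation it may consult the private inputs to do so. An efficient mechanism might therefore retain all or part of the benefit of tailoring. We show that, under LWE and in the worst case over functions, it retains none.

**Contributions.** Let $\mathrm H^*_\Delta(f)$ be the largest min-entropy that a mechanism of distortion $\Delta$ can leave in the targeted input of a function $f$ with $k$ outputs.

1. We characterise the best guarantee $\Psi(h)$ that independent noise bounded by $B$ offers for all functions and priors with $\mathrm H^*_\Delta(f)\ge h$ (Theorem 1).
2. We give explicit guarantees for all functions and priors. For one output and $B=\Delta$, uniform noise loses less than one bit (Theorem 2). Cosine-squared noise obeys a square-root law, which is optimal as $h$ and $B/\Delta$ grow (Theorems 3 and 4).
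3. Our main result is that, under LWE and for all fixed $k,\Delta,B,h$, no polynomial-time algorithm guarantees more than $\Psi(h)$, even for sparse linear functions (Theorem 5).
4. Under LWE, with polynomially many outputs, the loss can be total. Any efficient algorithm with polynomially bounded distortion can be made to reveal an $n$-bit input of which the optimal mechanism of distortion 1 leaks $o(1)$ bits (Theorem 6).
5. For general polynomial-time functions and mechanisms that read only the output, the barrier $\Psi(h)$ is equivalent to the existence of one-way functions (Theorem 7).

**Outline of Paper.** Section 2 reviews earlier work, Section 3 explains our approach and Section 4 gives definitions. Sections 5 and 6 analyse independent noise. Sections 7 and 8 treat efficient mechanisms. Section 9 discusses limitations and Section 10 concludes.

**Notations.** We write $[\![a;b]\!]$ for the integers from $a$ to $b$, $K_r$ for $[\![-r;r]\!]^k$, and $\|\cdot\|$ for the maximum norm. We set $A+C=\{a+c\mid a\in A,c\in C\}$ and $x_+=\max(x,0)$. The logarithm $\log$ is binary. Throughout, $k,\Delta\ge1$ and $B\ge0$ are integers.

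## 2 Related Works

**Leakage under hard distortion.** Our privacy measure is Smith's conditional min-entropy [3]. Ah-Fat and Huth optimise it for a given function, over independent noise in [2] and over output-dependent noise in [1]. Liao et al. [4] characterise optimal mechanisms under hard distortion for maximal $\alpha$-leakage. These works describe a mechanism by its full channel matrix. The maximal leakage of additive noise is studied in [5, 6], and the one-dimensional inequality used for Theorem 2 is a discrete form of Pääkkönen's window bound [6].

**Bounded noise.** The cosine-squared density minimises Fisher information on an interval [8]. It has been used for privacy [9] and for rounding in high dimensions [10]. The score function in Appendix A is the one from this minimisation. Dagan and Kur [11] achieve approximate Differential Privacy with other bounded noises. For concentrated Differential Privacy, which covers Gaussian noise, Balle et al. [12] prove a square-root bound on reconstruction. Theorem 3 obtains a bound of that shape for bounded noise, whose shifts have infinite Rényi divergence from one another at all orders above 1. It combines Arimoto's method [13] with Lemma 2 below.

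**Computational limits of privacy.** Cryptography yields hardness results for differentially private data release [14, 15]. Halevi et al. [16] show that some functions are hard to approximate privately, and that rounding avoids this at the price of one leaked bit. Our construction builds on Regev's encryption [17], on the noisy claw-free functions of Brakerski et al. [18], and on hiding a short shift with wide noise, as in [19]. We know of no earlier result that identifies the best min-entropy guarantee of efficient bounded-distortion mechanisms.

## 3 Objectives and Methodology

Our approach rests on three questions.

Q1 What should a scalable mechanism be compared with?

Q2 What may it read?

Q3 Why would reading the function not help?

**A1: Benchmark.** Some functions reveal their inputs whatever we do, so a guarantee must be relative to the optimum for the function at hand. We allow the optimum distortion $\Delta$ and the scalable mechanism distortion $B$. The case $B=\Delta$ measures the cost of efficiency. Larger values of $B$ show how much accuracy must be given up to offset that cost.

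**A2: Access.** The guarantees of Sections 5 and 6 use noise that is drawn without reading anything. The impossibility results of Section 7 allow the algorithm to read the function, the prior and every private input.

**A3: Method.** We build a function whose output holds a random mask $v$ in its low digits and an encryption of $g(y)-v$ in its high digits. Here $y$ is the targeted input and $g$ is a table encrypted in the coefficients. A small distortion $\eta$ affects only the mask, so the observer learns $g(y)+\eta$. An optimal mechanism decrypts, and chooses $\eta$ according to $g(y)$. An efficient one cannot decrypt, so its $\eta$ acts as independent noise.

## 4 Background

The input $X=(Y,Z)$ is a random variable with finite domain $\mathbb D_Y\times\mathbb D_Z$. An observer targets $Y$, and $Z$ collects the other inputs. The public function $f$ takes values in $\mathbb Z^k$. As in [1], the observer is computationally unbounded.

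**Definition 1.** *The vulnerability and the min-entropy of $Y$ given $W$ are*
$$\mathrm V(Y\mid W)=\sum_w\max_y\Pr(y,w),\qquad \mathrm H(Y\mid W)=-\log\mathrm V(Y\mid W).$$

The vulnerability is the best probability of guessing $Y$ from $W$. It cannot decrease when the observer is given more information.

**Definition 2.**

1. *A $\Delta$-mechanism for $f$ is a randomised function $\mathscr G$ with integer outputs such that $\|\mathscr G(x)-f(x)\|\le\Delta$ always holds. For the given prior, $\mathrm H^*_\Delta(f)$ is the maximum of $\mathrm H(Y\mid\mathscr G(X))$ over these mechanisms.*
2. *It is a $\Delta$-approximation if $\mathscr G(x)=\mathscr H(f(x))$ for a randomised function $\mathscr H$, its output randomisation. A $\Delta$-rounding is a deterministic map of $\mathbb Z^k$ that moves each point by at most $\Delta$.*
3. *A noise is a distribution $\nu$ on $K_B$. It defines the mechanism $f(X)+\eta$, where $\eta\sim\nu$ is independent of $X$.*
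4. *The function $f$ is sparse if $\|f(y,z)-f(y,z')\|>2\Delta$ whenever $z\ne z'$.*

For $k=1$, sparsity is the hypothesis of the optimality theorems in [1].

**Definition 3.** *An efficient scheme $\mathscr A$ is a probabilistic polynomial-time algorithm, possibly non-uniform. It receives $\Delta$, $B$, the coefficients and domain of an integer linear function $f$, and an input $x$. It returns a value $\mathscr A_f(x)$. We require $\mathscr A_f$ to be a $B$-mechanism whenever $f$ is sparse.*

Schemes will only be run with uniform priors, so the domain specifies the prior. The following standard assumption, LWE with polynomial modulus [17], is used only in Section 7.

**Assumption 1 (LWE).** *Let $m$ and the prime $q\ge\lambda^2$ be polynomially bounded in $\lambda$. Let $\mathbf A\in\mathbb Z_q^{m\times\lambda}$ and $s\in\mathbb Z_q^\lambda$ be uniform. Let $r$ have independent entries drawn from $\chi$, the discrete Gaussian of parameter $3\sqrt\lambda$ restricted to $[\![-\lambda;\lambda]\!]$. Then polynomial-size circuits distinguish $(\mathbf A,\mathbf As+r\bmod q)$ from uniform with only negligible advantage.*

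## 5 The Guarantee of Independent Noise

The guarantee is the value of a finite game between the noise and the function.

**Definition 4.** *A code is a possibly empty subset $C$ of $K_\Delta$. For real $M\ge1$, let $\mathcal P_M$ be the set of distributions $\alpha$ on codes with $\mathbb E_\alpha|C|\le M$. For $h\ge0$, set*
$$\Phi(M)=\max_{\alpha\in\mathcal P_M}\ \min_{\emptyset\ne A\subseteq K_B}\mathbb E_\alpha\frac{|A+C|}{|A|},\qquad\Psi(h)=h-\log\Phi(2^h).$$

The function $\Phi$ is non-decreasing and $1\le\Phi(M)\le M$. Mixing a singleton code with the code $K_\Delta$ shows that $\Psi(h)<h$ for $h>0$. For a noise $\nu$, we put
$$S(\nu,C)=\sum_{o\in\mathbb Z^k}\max_{c\in C}\nu(o-c),\qquad\Phi_\nu(M)=\max_{\alpha\in\mathcal P_M}\mathbb E_\alpha S(\nu,C),$$
with $S(\nu,\emptyset)=0$.

**Lemma 1.** *If $\alpha$ attains $\Phi(M)$, then $\mathbb E_\alpha S(\nu,C)\ge\Phi(M)$ for every noise $\nu$. Moreover, $\Phi(M)=\min_\nu\Phi_\nu(M)$.*

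*Proof.* Let $A_t=\{o\mid\nu(o)>t\}$. Then $S(\nu,C)=\int_0^\infty|A_t+C|\,dt$ and $\int_0^\infty|A_t|\,dt=1$. This gives the first claim, and hence $\Phi_\nu\ge\Phi$.

By the minimax theorem, there is a random set $A$ with $\mathbb E_A\mathbb E_\alpha|A+C|/|A|\le\Phi(M)$ for all $\alpha\in\mathcal P_M$. Let $\nu$ be the law of a uniform point of this random set. The function $S(\cdot,C)$ is convex, and equals $|A+C|/|A|$ at the uniform distribution on $A$. Thus $\Phi_\nu(M)\le\Phi(M)$. □

**Theorem 1.**

1. *For every noise $\nu$, and every function and prior with $\mathrm H^*_\Delta(f)\ge h$,*
$$\mathrm H(Y\mid f(X)+\eta)\ge h-\log\Phi_\nu(2^h).$$
*In particular, a noise depending only on $k,\Delta,B,h$ guarantees $\Psi(h)$.*
2. *For every rational $M\ge1$, there are a function $g\colon[\![1;N]\!]\to\mathbb Z^k$ and a $\Delta$-rounding $\varrho$ such that, for uniform $Y$ and every noise,*
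$$\mathrm V(Y\mid\varrho(g(Y)))\le1/M,\qquad\mathrm V(Y\mid g(Y)+\eta)\ge\Phi(M)/M.$$

*Proof.* (1) Let $M=2^h$, and let $W$ be the output of an optimal $\Delta$-mechanism, run independently of $\eta$. For each pair $(y,w)$ of positive probability, draw $c_{y,w}\in K_\Delta$ from the conditional law of $f(X)-W$ given $(y,w)$. We reveal $W$ to the observer and use the convexity of the maximum:
$$\mathrm V(Y\mid f(X)+\eta)\le\mathbb E\sum_w\sum_o\max_y\Pr(y,w)\,\nu(o-c_{y,w}).$$
Let $C_{w,t}=\{c_{y,w}\mid\Pr(y,w)>t\}$. For each $y$,
$$\Pr(y,w)\,\nu(o-c_{y,w})\le\int_0^\infty\max_{c\in C_{w,t}}\nu(o-c)\,dt.$$
So the vulnerability is at most $\mathbb E\sum_w\int_0^\infty S(\nu,C_{w,t})\,dt$.

For a non-empty code $C$, define $\alpha(C)=M\,\mathbb E\sum_w\int_0^\infty\mathbf 1[C_{w,t}=C]\,dt$. These weights sum to $M\,\mathrm V(Y\mid W)\le1$, and we give the remaining weight to the empty code. Also $\sum_C\alpha(C)|C|\le M\sum_{y,w}\Pr(y,w)=M$. Hence $\alpha\in\mathcal P_M$, and the vulnerability is at most $\Phi_\nu(M)/M$. Lemma 1 gives the last claim.

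(2) The value $\Phi(M)$ is that of a linear program with rational data, so a rational $\alpha$ attains it. Write $\alpha$ as the uniform distribution on a list $C_1,\dots,C_L$, with repetitions, such that $N=LM$ is an integer. Then $\sum_j|C_j|\le N$.

Choose points $p_1,\dots,p_L\in\mathbb Z^k$ at mutual distances above $2(\Delta+B)$. Let $g$ take every value in $\bigcup_j(p_j+C_j)$, and send any remaining inputs to $p_1$. Let $\varrho$ map $p_j+K_\Delta$ to $p_j$ and fix all other points. Then $\varrho\circ g$ takes at most $L$ values, so its vulnerability is at most $L/N=1/M$.

The sets $p_j+K_{\Delta+B}$ are disjoint, so Lemma 1 yields
$$\mathrm V(Y\mid g(Y)+\eta)\ge\frac1N\sum_jS(\nu,C_j)\ge\frac{\Phi(M)}M.\qquad\square$$

## 6 Explicit Guarantees

We now study two noises that do not depend on $h$. The first is optimal when there are few outputs.

**Theorem 2.** *For every function and prior, uniform noise on $K_B$ satisfies*
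$$\mathrm H(Y\mid f(X)+\eta)\ge\mathrm H^*_\Delta(f)-k\log\Big(1+\frac{2\Delta}{2B+1}\Big).$$
*If $h\ge k\log(2\Delta+1)$, then $\Psi(h)=h-k\log\big(1+\frac{2\Delta}{2B+1}\big)$.*

*Proof.* For uniform $\nu$ we have $S(\nu,C)\le|K_{B+\Delta}|/|K_B|$. This gives the first claim, by Theorem 1, and the lower bound on $\Psi$, by Lemma 1.

Let $u\colon\mathbb Z\to[0,\infty)$ be supported in $[\![-B;B]\!]$, with a maximum at $j$. The quantity $\max_{|c|\le\Delta}u(o-c)$ is at least $u(o+\Delta)$ for $o<j-\Delta$, at least $u(o-\Delta)$ for $o>j+\Delta$, and equal to $u(j)$ in between. Hence
$$\sum_o\max_{|c|\le\Delta}u(o-c)\ge\sum_ou(o)+2\Delta\,u(j)\ge\Big(1+\frac{2\Delta}{2B+1}\Big)\sum_ou(o).$$
Applying this to one coordinate at a time gives $S(\nu,K_\Delta)\ge(1+\frac{2\Delta}{2B+1})^k$ for every noise. When $2^h\ge|K_\Delta|$, the point mass at $K_\Delta$ belongs to $\mathcal P_{2^h}$, and Lemma 1 concludes. □

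In the setting of [1], where $k=1$ and $B=\Delta$, no mechanism therefore gains a full bit over uniform noise, whether or not $f$ is sparse.

For many outputs we need a smoother noise. Its analysis rests on the following inequality.

**Lemma 2.** *Let $p>1$, and let $\xi$ be a random variable with values in $[a,b]\subset[0,\infty)$. Then*
$$(\mathbb E\xi^p)^{1/p}\le\mathbb E\xi+\tfrac{p-1}2\big(\sqrt b-\sqrt a\big)^2.$$

*Proof.* By convexity, we may replace $\xi$ by a variable on $\{a,b\}$ with the same mean. By continuity and homogeneity, we may assume that it takes the values $e^{\pm u}$ with probabilities $(1\pm\tau)/2$, where $u\ge0$ and $|\tau|\le1$. We must show that $F\le w^p$, where
$$F(u)=\cosh pu+\tau\sinh pu,\qquad w(u)=p\cosh u+\tau\sinh u-(p-1)>0.$$
We have $w''=w+p-1$ and $(w')^2=(w+p-1)^2-p^2+\tau^2$. Consequently,
$$E:=(w^p)''-p^2w^p=p(p-1)w^{p-2}\big[(2p-1)(w-1)+\tau^2\big].$$
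From $(w')^2\ge0$ we get $w+p-1\ge\sqrt{p^2-\tau^2}$. Since $\sqrt{p^2-\tau^2}\ge p-1$, it follows that
$$w-1\ge-\frac{\tau^2}{p+\sqrt{p^2-\tau^2}}\ge-\frac{\tau^2}{2p-1}.$$
Thus $E\ge0$. Finally, $F''=p^2F$, and $F$ and $w^p$ have the same value and derivative at 0. Therefore
$$w(u)^p-F(u)=\frac1p\int_0^u\sinh(p(u-t))\,E(t)\,dt\ge0.\qquad\square$$

**Definition 5.** *Let $\psi(j)=(B+1)^{-1/2}\cos\frac{\pi j}{2B+2}$ for $|j|\le B$, and $\psi(j)=0$ otherwise, so that $\sum_j\psi(j)^2=1$. The cosine noise has $k$ independent coordinates of law $\psi^2$. We set*
$$\kappa=\frac{\pi\Delta}{B+1}\sqrt{\frac k{2\ln2}}.$$

**Theorem 3.** *For every function and prior, the cosine noise satisfies*
$$\sqrt{\mathrm H(Y\mid f(X)+\eta)}\ge\sqrt{\mathrm H^*_\Delta(f)}-\kappa.$$
*Moreover, $\Psi(h)\ge(\sqrt h-\kappa)_+^2$.*

*Proof.* Let $\nu$ be the cosine noise, $\theta=\pi/(2B+2)$ and $\rho=2\Delta^2\theta^2$, so that $k\rho=\kappa^2\ln2$. We claim that, for $p>1$ and all non-negative weights $\omega$ on $K_\Delta$,
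$$\sum_o\Big(\sum_c\omega(c)\,\nu(o-c)^p\Big)^{1/p}\le\big(1+(p-1)\rho\big)^k\Big(\sum_c\omega(c)\Big)^{1/p}.\tag{1}$$

First let $k=1$, and normalise $\omega$ to a distribution. For $|j|\le B$ we have $\psi(j-1)+\psi(j+1)=2\psi(j)\cos\theta$. Hence
$$\sum_j(\psi(j+1)-\psi(j))^2=2-2\cos\theta\le\theta^2.$$
Let $D_o$ be the difference between the largest and smallest values of $\psi$ on $[\![o-\Delta;o+\Delta]\!]$. This window has $2\Delta$ steps, and each step lies in $2\Delta$ windows. Cauchy–Schwarz thus gives $\sum_oD_o^2\le4\Delta^2\theta^2=2\rho$. By Lemma 2, the term of index $o$ in (1) is at most $\sum_c\omega(c)\nu(o-c)+\frac{p-1}2D_o^2$. Summing over $o$ proves (1) for $k=1$.

For $k>1$, write $o=(o',o_k)$ and $c=(c',c_k)$, and let $\nu'$ be the cosine noise in dimension $k-1$. For fixed $o'$, apply the case $k=1$ with the weights $c_k\mapsto\sum_{c'}\omega(c',c_k)\nu'(o'-c')^p$. What remains is the left side of (1) in dimension $k-1$, with weights $\sum_{c_k}\omega(c',c_k)$. Induction proves (1).

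Taking $\omega$ to be the indicator of $C$ gives $S(\nu,C)\le2^{(p-1)\kappa^2}|C|^{1/p}$. By Jensen's inequality,
$$h-\log\Phi_\nu(2^h)\ge h-h/p-(p-1)\kappa^2.$$
If $\sqrt h>\kappa$, the choice $p=\sqrt h/\kappa$ makes the right side equal to $(\sqrt h-\kappa)^2$. Theorem 1 and Lemma 1 then give both claims. If $\sqrt h\le\kappa$, they are trivial. □

**Example 1.** *Let $k=10^4$, $\Delta=1$ and $B=99$, and suppose that $\mathrm H^*_1(f)\ge128$. Theorem 2 allows a loss of 144 bits and so guarantees nothing. Here $\kappa<2.67$, so the cosine noise leaves more than 74 bits.*

No other noise improves on this law asymptotically, even if its coordinates are correlated.

**Theorem 4.** *As $h\to\infty$ and $B/\Delta\to\infty$, we have $\Psi(h)=(\sqrt h-\kappa)_+^2+o(h)$, uniformly in $k$.*

The proof is in Appendix A.

## 7 Efficient Schemes for Sparse Linear Functions

We now carry out the plan of Section 3. Let $N,k,\Delta,B,T$ be polynomially bounded in $\lambda$. Let $Y$ be uniform on $\mathbb D_Y$, which is either $\{0,1\}^N$ or the set of its $N$ unit vectors. A matrix $\mathbf G\in\mathbb Z^{k\times N}$ is *admissible* if $\|\mathbf Gy\|\le T$ on $\mathbb D_Y$. A *decoder* is a circuit $d\colon K_{T+B}\to\mathbb D_Y$ whose size is bounded by a fixed polynomial in $\lambda$.

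**Lemma 3.** *Assume LWE and let $\mathscr A$ be an efficient scheme. For each $\lambda$ there is a random vector $\eta^\circ\in K_B$, jointly distributed with $Y$, with the following property. For every admissible $\mathbf G$ and every decoder $d$, there is a sparse linear function $f$ with $k$ outputs, with $Z$ uniform on an integer box and independent of $Y$, such that:*

1. *For every $\Delta$-rounding $\varrho$, some deterministic $\Delta$-approximation $\mathscr G$ of $f$ satisfies*
$$\mathrm V(Y\mid\mathscr G(X))\le(1+o(1))\,\mathrm V(Y\mid\varrho(\mathbf GY)).$$
2. *We have $\mathrm V(Y\mid\mathscr A_f(X))\ge\Pr\big(d(\mathbf GY+\eta^\circ)=Y\big)-o(1)$.*

*The description of $f$ has polynomial length, and the $o(1)$ terms, taken as $\lambda\to\infty$, are uniform in $\mathbf G$ and $d$.*

The essential point is that $\eta^\circ$ is fixed before $\mathbf G$ is chosen.

*Proof.* **Construction.** Let $m=2\lambda+4$, $U=\max(m,N,k,\Delta,B,T)$ and $F=U^5$. Let $q$ be a prime between $(4F+1)^2$ and $2(4F+1)^2$, and let $Q=8q^2F$. We represent residues in $[\![0;q-1]\!]$.

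Draw $\mathbf A\in\mathbb Z_q^{m\times\lambda}$ and $\mathbf u\in\mathbb Z_q^m$ uniformly. For each row $\mathbf G_t$ of $\mathbf G$, draw a uniform $\mathbf S_t\in\mathbb Z_q^{\lambda\times N}$ and $\mathbf R_t\sim\chi^{m\times N}$, and set
$$\mathbf P_t=\mathbf A\mathbf S_t+\mathbf R_t+\mathbf u\mathbf G_t\bmod q.$$
The input $z$ consists of the following components, for each $t\in[\![1;k]\!]$:
$$v_t\in[\![1;F]\!],\quad s_t\in[\![0;q-1]\!]^\lambda,\quad r_t\in[\![1;F]\!]^m,\quad\ell_t\in[\![1;qF]\!]^m.$$
Over the integers, define
$$a_t=\mathbf P_ty+\mathbf As_t-\mathbf uv_t+r_t,\qquad c_t=a_t+q\ell_t,\qquad f_t(y,z)=v_t+\sum_{j=1}^mQ^jc_{t,j}.$$
The function $f=(f_1,\dots,f_k)$ is linear and has a description of polynomial length.

**Decoding.** We have $\|a_t\|\le Uq^2$ and $\|c_t\|\le2q^2F$. Expansions in base $Q$ with digits of absolute value below $Q/2$ are unique. Hence
$$f_t+\eta_t\ \text{ determines }\ v_t+\eta_t\ \text{ and }\ c_t,\quad\text{whenever }|\eta_t|\le2U.\tag{2}$$
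Put
$$\mu_t=\mathbf G_ty-v_t,\quad\tilde s_t=s_t+\mathbf S_ty\bmod q,\quad\tilde r_t=r_t+\mathbf R_ty,\quad\tilde\ell_t=\ell_t+\lfloor a_t/q\rfloor.$$
Then $\|\mathbf R_ty\|\le U^2$, and
$$c_t=\big(\mathbf A\tilde s_t+\mathbf u\mu_t+\tilde r_t\bmod q\big)+q\tilde\ell_t.\tag{3}$$

Call $(\mathbf A,\mathbf u)$ *good* if there is no non-zero $(s,\mu)\in\mathbb Z_q^{\lambda+1}$ for which $\mathbf As+\mathbf u\mu$ is congruent to a vector of norm at most $2F$. By a union bound, this fails with probability at most $q^{\lambda+1}((4F+1)/q)^m\le1/q$.

Suppose that $(\mathbf A,\mathbf u)$ is good. Two possible values of $\tilde r_t$ differ by at most $F+2U^2\le2F$. By (3), $c_t$ therefore determines $\mu_t$ modulo $q$. It determines $\mu_t$ itself, since $\mu_t$ ranges over fewer than $q$ consecutive integers. As $\mu+v=\mathbf Gy$, we obtain from (2) that
$$f(x)+\eta\ \text{ determines }\ \mathbf Gy+\eta,\quad\text{whenever }\|\eta\|\le B.\tag{4}$$

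**Sparsity.** Let $(\mathbf A,\mathbf u)$ be good and $\|f(y,z)-f(y,z')\|\le2\Delta$. By (2), $c_t=c'_t$ for all $t$, so
$$\mathbf A(s_t-s'_t)-\mathbf u(v_t-v'_t)\equiv r'_t-r_t\pmod q.$$
Goodness gives $s_t=s'_t$ and $v_t=v'_t$. Then $r_t=r'_t$, and finally $\ell_t=\ell'_t$. Thus $z=z'$.

**First claim.** Let $(\mathbf A,\mathbf u)$ be good and write $w=\varrho(\mathbf Gy)$. By (4) with $\eta=0$, the map $\mathscr G(x)=f(x)+w-\mathbf Gy$ depends only on $f(x)$. It is thus a deterministic $\Delta$-approximation. Its low digits are $w_t-\mu_t$, and its other digits are given by (3). So $\mathscr G(x)$ is a function of $w$ and $\tilde z=(\mu,\tilde s,\tilde r,\tilde\ell)$.

For fixed $y$, the map $z\mapsto\tilde z$ is injective. Hence $\Pr(y,w,\tilde z)\le\Pr(y,w)/|\mathbb D_Z|$. Moreover, $\tilde z$ lies in a box that does not depend on $y$. Each coordinate of $\mu$, $\tilde s$, $\tilde r$ and $\tilde\ell$ takes at most $F+2U$, $q$, $F+2U^2$ and $q(F+2U)$ values respectively. The size of this box is therefore at most
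$$(1+2U^{-3})^{k(2m+1)}|\mathbb D_Z|\le e^{6/U}|\mathbb D_Z|.$$
Summing over $w$ and $\tilde z$ gives $\mathrm V(Y\mid\mathscr G(X))\le e^{6/U}\,\mathrm V(Y\mid\varrho(\mathbf GY))$.

**Second claim.** Draw $f$ as above and $X$ uniformly. Let $\eta=\mathscr A_f(X)-f(X)$, replaced by 0 if it is not in $K_B$. No replacement occurs when $(\mathbf A,\mathbf u)$ is good. Define $\eta^\circ$ by the same experiment, but with all $\mathbf P_t$ uniform and independent. The law of $(Y,\eta^\circ)$ does not depend on $\mathbf G$ or $d$.

By LWE and a hybrid argument over the $kN$ columns, $(\mathbf A,\mathbf u,\mathbf P_1,\dots,\mathbf P_k)$ is indistinguishable from uniform. Given this tuple, a polynomial-size circuit with $\mathbf G$ and $d$ built in can construct $f$, sample $X$ with negligible error, run $\mathscr A$, and test whether $d(\mathbf GY+\eta)=Y$. Hence
$$\Pr\big(d(\mathbf GY+\eta)=Y\big)\ge\Pr\big(d(\mathbf GY+\eta^\circ)=Y\big)-o(1).$$
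The error is uniform, because the circuit may use the worst pair $(\mathbf G,d)$ for each $\lambda$.

Restricting to good $(\mathbf A,\mathbf u)$ costs at most $1/q$. By averaging, we can then fix a good draw of $f$ for which the inequality still holds. For this $f$, (4) shows that an observer of $\mathscr A_f(X)$ can make the guess $d(\mathbf GY+\eta)$. □

We can now prove our main result.

**Theorem 5.** *Assume LWE. Fix $k,\Delta,B$, $h\ge0$ and $\varepsilon>0$. For every efficient scheme $\mathscr A$, there is a sparse linear function $f$ with $k$ outputs and independent uniform inputs $Y,Z$ such that*
$$\mathrm H^*_\Delta(f)\ge h\qquad\text{and}\qquad\mathrm H(Y\mid\mathscr A_f(X))\le\Psi(h)+\varepsilon.$$
*The first inequality is witnessed by a deterministic $\Delta$-approximation.*

*Proof.* Choose a rational $M$ with $h<\log M<h+\varepsilon$, and take $N,g,\varrho$ from Theorem 1(2). These do not depend on $\lambda$. Let $Y$ be the unit vector $e_I$, with $I$ uniform on $[\![1;N]\!]$, and let $T=\max_i\|g(i)\|$. Take $\eta^\circ$ from Lemma 3 and let $\nu$ be its marginal law. Let $d_0$ be an optimal rule for guessing a uniform $J\in[\![1;N]\!]$ from $g(J)$ plus independent noise of law $\nu$.

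For a permutation $\sigma$ of $[\![1;N]\!]$, let $\mathbf G^\sigma$ have $g(\sigma(i))$ as its $i$th column, and let $d^\sigma(o)=e_{\sigma^{-1}(d_0(o))}$. This decoder has constant size.

Draw $\sigma$ uniformly and independently of $(I,\eta^\circ)$. Then $J=\sigma(I)$ is uniform and independent of $\eta^\circ$, although $I$ need not be independent of $\eta^\circ$. By Theorem 1(2),
$$\Pr\big(d^\sigma(\mathbf G^\sigma Y+\eta^\circ)=Y\big)=\Pr\big(d_0(g(J)+\eta^\circ)=J\big)\ge\Phi(M)/M.$$
Fix a permutation that attains this bound and apply Lemma 3. We obtain $f$ with
$$\mathrm H^*_\Delta(f)\ge\log M-o(1),\qquad\mathrm H(Y\mid\mathscr A_f(X))\le\log M-\log\Phi(M)+o(1).$$
Since $\Phi(M)\ge\Phi(2^h)$, both claims hold for large $\lambda$. □

Theorems 1 and 5 show that $\Psi(h)$ is the optimal guarantee of efficient schemes under LWE. In Theorem 5 the target takes a fixed number of values. The next result treats a long target, with all parameters polynomial in its length.

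**Theorem 6.** *Assume LWE. Let $\Delta=1$, let $B\ge1$ be polynomially bounded in $n$, and let $k=n\lceil16B^2\ln n\rceil$. For every efficient scheme $\mathscr A$, there are sparse linear functions $f_n$ of polynomial description length, with $k$ outputs, $Y$ uniform on $\{0,1\}^n$ and $Z$ uniform and independent of $Y$, such that*
$$\mathrm H^*_1(f_n)\ge n-o(1)\qquad\text{and}\qquad\mathrm H(Y\mid\mathscr A_{f_n}(X))=o(1).$$

*Proof.* Let $\lambda=N=n$, $T=1$ and $r=k/n$. Split the rows of $\mathbf G$ into $n$ groups of size $r$. Give each row $t$ of group $i$ a single non-zero entry, an independent uniform sign $\epsilon_t$ in column $i$. The decoder $d(o)$ guesses $y_i=1$ exactly when $\sum_t\epsilon_to_t>r/2$, where the sum is over group $i$.

For $o=\mathbf GY+\eta^\circ$, this sum equals $rY_i+\sum_t\epsilon_t\eta^\circ_t$. The signs are independent of $(Y,\eta^\circ)$. By Hoeffding's inequality, bit $i$ is wrong with probability at most $2e^{-r/(8B^2)}\le2/n^2$. So for some choice of signs, $d$ recovers $Y$ with probability at least $1-2/n$.

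Apply Lemma 3 with these signs, and with the rounding that sends $K_1$ to 0 and fixes all other points. Then $\varrho(\mathbf GY)$ is constant, so its vulnerability is $2^{-n}$. □

By Theorem 3, such a loss requires $k=\Omega(nB^2)$ against the cosine noise. The number of outputs in Theorem 6 is thus optimal up to a factor $O(\log n)$.

## 8 Output Randomisations and One-Way Functions

For the mechanisms of [1], which read only the output, we can identify the exact assumption behind the barrier, provided we allow non-linear functions.

A *feasible family* is a sequence of functions $f_\lambda$ that can be evaluated in time polynomial in $\lambda$, and whose inputs can be sampled in such time with negligible error. An *efficient output randomisation* is a probabilistic polynomial-time algorithm that receives $1^\lambda$ and $f_\lambda(X)$. Algorithms in this section are uniform. We use two published facts.

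- If one-way functions exist, there is a randomised polynomial-time map $\mathrm{Com}$ whose output determines its argument except with negligible probability, and whose outputs on arguments of equal length are computationally indistinguishable [20, 21]. This is Naor's commitment, with the receiver's random string included in the output.
- If they do not exist, then for every polynomial-time map $b$ of a uniform string $R$ of length polynomial in $\lambda$, and every $\delta>0$, there is a polynomial-time sampler $\mathrm{Inv}$ such that $(\mathrm{Inv}(b(R)),b(R))$ is within statistical distance $\delta$ of $(R,b(R))$ for infinitely many $\lambda$ [22].

**Theorem 7.** *Fix $k,\Delta,B$, $h\ge0$ and $\varepsilon>0$.*

1. *Suppose that one-way functions exist. Then some feasible family has deterministic $\Delta$-approximations that leave at least $h$ bits for all large $\lambda$, while every efficient output randomisation of distortion $B$ leaves at most $\Psi(h)+\varepsilon$ bits for all large $\lambda$.*
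2. *Suppose that they do not exist. Then every feasible family has an efficient output randomisation of distortion $\Delta$ whose vulnerability exceeds that of the best $\Delta$-approximation by at most $\varepsilon$, for infinitely many $\lambda$.*

*Proof.* (1) Take $M,N,g,\varrho$ as in the proof of Theorem 5, and let $Y$ be uniform on $[\![1;N]\!]$. Let $Z$ consist of a uniform $v\in[\![1;\lambda]\!]^k$ and the coins of $\mathrm{Com}$. Encode $\mu=g(y)-v$ at a fixed length and read commitments as integers. With $Q=2(\lambda+B)+1$, set
$$f_\lambda(y,z)=v+Q\cdot\mathrm{Com}(\mu)\cdot e_1.$$
Except with negligible probability, $f_\lambda(X)+\eta$ determines $g(Y)+\eta$ for all $\eta\in K_B$.

Consider the approximation that adds $w-g(y)$, where $w=\varrho(g(y))$, and that does nothing if the commitment is ambiguous. Outside that negligible event, its output is a function of $w$, $\mu$ and the coins. We have $\Pr(y,w,\mu)\le\Pr(y,w)\lambda^{-k}$, and $\mu$ takes $(1+o(1))\lambda^k$ values. The vulnerability is therefore at most $1/M+o(1)$.

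Now let $\eta$ be the distortion that an efficient output randomisation adds. The pair $(Y,\eta)$ has a range of constant size. Replacing $\mathrm{Com}(\mu)$ by $\mathrm{Com}(0)$ thus changes its law by $o(1)$ in statistical distance. After this replacement, $\eta$ is independent of $Y$. By Theorem 1(2), the vulnerability is at least $\Phi(M)/M-o(1)$. We conclude as in Theorem 5.

(2) Let $O=f_\lambda(X)$, and let $O'$ be the output of a best $\Delta$-approximation, of vulnerability $V^*$. For a power of two $L$, draw $\theta$ uniformly from $[\![0;L-1]\!]^k$, and define the *block* of $o$ as $b(o)=(\theta,\lfloor(o+\theta)/L\rfloor)$. Then $\Pr(b(O)\ne b(O'))\le k\Delta/L$, so
$$\mathrm V(Y\mid O',b(O))\le V^*+k\Delta/L.$$
Let $P_b$ be the law of $(Y,O)$ given the block $b$. For weights $P$ and a channel $\mathscr H$ of distortion $\Delta$ on this block, put
$$V(P,\mathscr H)=\sum_{o'}\max_y\sum_oP(y,o)\,\mathscr H(o'\mid o).$$
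The previous bound gives $\mathbb E_b\min_{\mathscr H}V(P_b,\mathscr H)\le V^*+k\Delta/L$. A block has $L^k$ points, so also $|V(P,\mathscr H)-V(P',\mathscr H)|\le L^k\|P-P'\|$.

On input $o$, our algorithm draws $\theta$ and runs $\mathrm{Inv}$ independently $n$ times on $b(o)$. This yields $n$ pairs $(y_i,o_i)$. Let $\hat P$ be their empirical distribution, restricted to the block. The algorithm finds a channel $\hat{\mathscr H}$ minimising $V(\hat P,\cdot)$ by linear programming, and applies it to $o$.

An empirical distribution has expected Euclidean error at most $n^{-1/2}$. Hence $\mathbb E\|\hat P-P_b\|\le n^{-1/2}+\delta+o(1)$ for infinitely many $\lambda$. Given the block, $\hat{\mathscr H}$ is independent of $(Y,O)$. Even if both the block and $\hat{\mathscr H}$ are revealed, the vulnerability is thus at most
$$\mathbb E\,V(P_b,\hat{\mathscr H})\le V^*+k\Delta/L+2L^k(n^{-1/2}+\delta)+o(1).$$
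It remains to choose $L$, and then $n$ and $\delta$. □

For $B=\Delta$, $h>0$ and small $\varepsilon$, the two conclusions exclude each other, because $\Psi(h)<h$. The barrier in part 1 is therefore equivalent to the existence of one-way functions.

## 9 Discussion and Future Works

**Deceitful adversaries.** The noises of Section 6 do not depend on the function, the prior or the target. Their guarantees therefore hold simultaneously for every coalition, and for every input it submits: we fix those inputs in $f$ and compare with the optimum for the resulting function. Theorems 1(1), 2 and 3 also do not require $Y$ and $Z$ to be independent.

**Limitations and applicability.** Our impossibility results concern the worst case. The hard functions are built for the purpose, and those of Section 7 have many variables and large coefficients. Tailoring remains useful when the input space can be enumerated, as in [1], and may scale for structured functions. Theorems 5 and 6 concern algorithms that receive $f$ as input, and do not exclude a mechanism designed by someone who knows how its coefficients were generated. Theorem 7(2) bounds an additive error in vulnerability, which says little when the optimal vulnerability is very small.

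**Open questions.** We do not know whether one-way functions suffice against mechanisms that read the inputs. It would also be useful to identify natural classes of functions on which efficient schemes exceed $\Psi$.

## 10 Conclusion

We determined the worst-case guarantee of independent noise relative to the optimal bounded-distortion mechanism. At equal distortion it loses less than one bit for a single output, and for many outputs it follows a square-root law. Under LWE, and for all fixed parameters, no efficient scheme has a better guarantee, even for sparse linear functions. The advantage of output-dependent noise found in [1] can therefore be guaranteed at scale only by restricting the functions further.

## Appendix

### A Proof of Theorem 4

We use Kolmogorov's converse exponential inequality [23, Lemma 8.1]. Consider a sequence of sums of independent centred variables, with summands bounded in absolute value by $a$ and total variance $b^2$. If $t/b\to\infty$ and $ta/b^2\to0$, the sum exceeds $t$ with probability at least $\exp(-(1+o(1))t^2/(2b^2))$.

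The lower bound on $\Psi$ is Theorem 3. For the upper bound, it suffices to consider parameter sequences along which $\kappa/\sqrt h\to\gamma\in[0,\infty]$, and to show that $\limsup\Psi(h)/h\le(1-\gamma)_+^2$. As $\Psi(h)\le h$, we may assume that $\gamma>0$.

**Reduction to decoding.** Let $M=\lfloor2^h\rfloor$. Draw $M$ words independently and uniformly from $\{-\Delta,\Delta\}^k$, and let $C$ be the code they form. For every noise $\nu$, the quantity $S(\nu,C)/M$ is the best probability of recovering the index of a uniformly chosen word from its sum with the noise.

Fix $\beta\in(0,\pi)$. We give a decoder whose success probability, averaged over the words, is at least
$$2^{-((1-\gamma\beta/\pi)_+^2+o(1))h}\tag{5}$$
for every fixed $\eta\in K_B$. By Lemma 1, $\Phi(2^h)$ is then at least $M$ times (5). Letting $\beta$ tend to $\pi$ proves the theorem.

**The decoder.** Let $\delta=\Delta/(B+1)$, which tends to 0, and let $x_i=\eta_i/(B+1)$. If the sent word has signs $\epsilon_i$, the received word divided by $B+1$ has coordinates $x_i+\delta\epsilon_i$. The function $\varphi(x)=\beta\tan(\beta x/2)$ is smooth on a neighbourhood of $[-1,1]$ and satisfies
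$$2\varphi'=\beta^2+\varphi^2.\tag{6}$$
The decoder gives a word with signs $\epsilon'_i$ the score $\sum_i\epsilon'_i\varphi(x_i+\delta\epsilon_i)$, and returns a word of highest score.

**Analysis.** For each term of the parameter sequence, take the worst $\eta$. Passing to a subsequence, we may assume that $k^{-1}\sum_i\varphi(x_i)^2\to\omega^2$ for some $\omega\ge0$. Let $\ell=\sqrt{2\ln(2M)}$. By the definition of $\kappa$, we have $\delta\sqrt k/\ell\to\gamma/\pi$. Set
$$\tau=\ell\Big(\sum_i\max_\pm\varphi(x_i\pm\delta)^2\Big)^{1/2}=\ell\sqrt k\,(\omega+o(1)).$$
Given the sent word, Hoeffding's inequality shows that each other word reaches the score $\tau$ with probability at most $e^{-\ell^2/2}=1/(2M)$. With probability at least $1/2$, none of them does.

Write $\varphi(x_i\pm\delta)=m_i\pm d_i$. Uniformly in $i$, we have $m_i=\varphi(x_i)+o(1)$ and $d_i=\delta(\varphi'(x_i)+o(1))$. The sent word has score $\sum_i\epsilon_im_i+\sum_id_i$. With $\vartheta=\tau-\sum_id_i$, the success probability is therefore at least $\frac12\Pr(\sum_i\epsilon_im_i\ge\vartheta)$. By (6),
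$$\frac\vartheta{\ell\sqrt k}\longrightarrow\omega-\frac\gamma{2\pi}(\beta^2+\omega^2).$$

If this limit is negative, symmetry gives a success probability of at least $1/4$ eventually, which implies (5).

Otherwise $\omega>0$ and $\gamma<\infty$. Since $\beta^2+\omega^2\ge2\beta\omega$, the limit is at most $\omega(1-\gamma\beta/\pi)$, and in particular $\gamma\beta\le\pi$. Let $b=(\sum_im_i^2)^{1/2}=\sqrt k\,(\omega+o(1))$. For any $\zeta>0$, the threshold $t=b\ell(1-\gamma\beta/\pi+\zeta)$ eventually exceeds $\vartheta$. Moreover, $t/b\to\infty$ and
$$t\max_i|m_i|/b^2=O(\ell/\sqrt k)=O(\delta)\to0.$$
Kolmogorov's inequality gives a success probability of at least
$$\tfrac12\exp\big(-(1+o(1))(1-\gamma\beta/\pi+\zeta)^2\ell^2/2\big).$$
Since $\ell^2/2=(1+o(1))h\ln2$ and $\zeta$ is arbitrary, this proves (5). □
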